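\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Optimal Sampling Designs for the Generalized Partial Credit Model:\\ How Many Ability Levels Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partial credit item has to be calibrated before it can be used in a test. We study how many distinct ability levels an optimal calibration sample needs under the generalized partial credit model (GPCM). The setting is local optimality of approximate designs for one item with $J+1$ categories and known abilities on the real line. We bound the support of every admissible design by the number of distinct sums of two category scores. If the step discriminations are equal, $2J$ levels suffice for every criterion that is monotone in the information matrix, and $J$ suffice if the discriminations are known. D-optimal designs can attain both numbers. With unrestricted discriminations, the worst-case numbers are $J^2/2+O(J)$ and $J^2/4+O(J)$, even for ordered thresholds. Hence the de la Garza phenomenon fails for the multinomial logit model with one covariate as soon as there are eight categories. The linear bounds are also unstable: for large $J$, some items whose discriminations are exponentially close to one need order $J^2$ levels. The quadratic lower bounds concern exact optimality and hold for suitably chosen linear and Bayesian D-criteria. Whether they hold for ordinary D-optimality remains open.

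\medskip
\noindent\emph{Key words:} optimal design; item calibration; partial credit model; nominal response model; complete class; de la Garza phenomenon.
\end{abstract}

\section{Introduction}

Many tasks in educational and psychological tests are scored in ordered categories $0,\dots,J$. Item response theory (IRT) commonly describes such scores by the partial credit model (PCM; Masters, 1982) or the generalized partial credit model (GPCM; Muraki, 1992). If each of the $J$ steps has its own discrimination, the GPCM is the nominal response model (Bock, 1972) with distinct slopes. Outside of psychometrics, this is the multinomial logit model with one covariate.

Two design problems arise for these models. A test design selects items in order to estimate abilities. A sampling design selects persons in order to estimate the parameters of an item. B\"urkner, Schwabe, and Holling (2018) investigated the first problem for the GPCM. They pointed out that their results do not carry over to the second, because an item has many parameters and a person has only one, and they left optimal sampling designs as an open problem. Calibration designs for particular polytomous items have been computed by Holman and Berger (2001) and by Passos and Berger (2004).

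The first thing to know about a sampling design is how many ability levels it needs. For polynomial regression with $p$ parameters, every design can be replaced by one with at most $p$ points without any loss of information (de la Garza, 1954). This \emph{de la Garza phenomenon} holds for the two-parameter logistic (2PL) model (Yang \& Stufken, 2009) and for many other non-linear models (Yang, 2010; Dette \& Melas, 2011; Yang \& Stufken, 2012; Dette \& Schorning, 2013). Less is known for polytomous responses. Bu, Majumdar, and Yang (2020) determined how few points make the parameters of a multinomial logit model estimable. The work closest to ours is that of Hao and Yang (2020), who obtained complete classes for particular multinomial logit models with few categories, and of Dang, Yu, and Sun (in press), who studied the support of D-optimal designs in adjacent-categories models. For a general item with $2J$ parameters, Carath\'eodory's theorem gives a bound of order $J^2$. To our knowledge, it was not known whether the true order is $J$ or $J^2$.

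We show that the answer depends on the additive structure of the category scores. Items with equal step discriminations need at most $2J$ ability levels, whatever their thresholds are. For general items, the worst case is $J^2/2+O(J)$. For large $J$, order $J^2$ is needed even by some items whose discriminations are almost exactly equal. The lower bounds refer to designs that lose no information at all. Their practical scope is discussed at the end.

Section 2 introduces the model and its information matrix. Section 3 contains the upper bounds and Section 4 the lower bounds. Examples follow in Section 5 and a discussion in Section 6. The proofs are collected in the Appendix.

\section{The Model}

Consider one item with thresholds $\tau_1,\dots,\tau_J\in\R$ and discriminations $\alpha_1,\dots,\alpha_J>0$. Define the \emph{scores} $A_j:=\sum_{s\le j}\alpha_s$ and the \emph{weights} $c_j:=\exp(-\sum_{s\le j}\alpha_s\tau_s)$, with $A_0=0$ and $c_0=1$. A person with ability $\theta$ responds in category $Y=j$ with probability
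\begin{equation}\label{model}
\pi_j(\theta)=\frac{c_je^{A_j\theta}}{Z(\theta)},\qquad Z(\theta):=\sum_{k=0}^Jc_ke^{A_k\theta}.
\end{equation}
Conversely, any increasing scores and positive weights define a GPCM item, since shifting all scores or rescaling all weights does not change (\ref{model}). The thresholds are called \emph{ordered} if $\tau_1\le\dots\le\tau_J$.

We distinguish three calibration problems, with $p$ unknown parameters each.
\begin{itemize}
\item[(T)] The thresholds are unknown and the discriminations are known ($p=J$). This includes the PCM.
\item[(C)] The thresholds and a common discrimination $\alpha_1=\dots=\alpha_J$ are unknown ($p=J+1$). This is the usual form of the GPCM.
\item[(F)] All thresholds and all discriminations are unknown ($p=2J$). This is the full model of B\"urkner et al.\ (2018).
\end{itemize}

Let $I(\theta)$ be the Fisher information matrix of one response. It depends on the item parameters, which are held at fixed values throughout, so all optimal designs are locally optimal. We use the coordinates $\log c_j$ and $A_j$, or $\log c_j$ and the common discrimination in (C). A direction in the parameter space is written as $w=(u,v)$, where $u_j$ is the change of $\log c_j$ and $v_j$ is the change of $A_j$. Thus $v=0$ in (T), and $v_j$ is proportional to $j$ in (C).

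\begin{proposition}\label{info}
The information of one response satisfies
\begin{equation}\label{quad}
w^\top I(\theta)\,w=\Var_\theta(u_Y+\theta v_Y)=\sum_{i<j}\pi_i(\theta)\pi_j(\theta)\big(u_i-u_j+\theta(v_i-v_j)\big)^2 .
\end{equation}
Moreover, $I(\theta)\to0$ as $\theta\to\pm\infty$.
\end{proposition}

Adding a constant to $u$ or $v$ does not affect (\ref{quad}), so we need not insist on $u_0=v_0=0$.

A \emph{sampling design} $\xi$ is a probability measure on $\R$ with finitely many support points, the ability levels. Its information matrix is $M(\xi):=\int I(\theta)\dd\xi$. A design $\xi'$ \emph{dominates} $\xi$ if $M(\xi')\succeq M(\xi)$ in the Loewner order. A design is \emph{admissible} if every design dominating it has the same information matrix. These notions do not depend on the parametrization, and D- and A-optimal designs are admissible (cf.\ Pukelsheim, 1993).

For a given item, let $\nu_{\rm T}$, $\nu_{\rm C}$, and $\nu_{\rm F}$ denote the smallest number $n$ such that, in the respective problem, every design is dominated by one with at most $n$ support points. The designs with at most $n$ points then form an essentially complete class, so that no criterion that is monotone in $M$ requires more. The de la Garza phenomenon is the statement $\nu\le p$.

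\section{Complete Classes}

By (\ref{quad}), the information is built from products $\pi_i\pi_j$, whose exponents are sums of two scores. We therefore consider the \emph{sumset}
\[
S:=\{A_i+A_j: 0\le i\le j\le J\}.
\]

\begin{theorem}\label{upper}
For every item the following statements hold.
\begin{enumerate}
\item[(a)] Every design is dominated by an admissible design.
\item[(b)] An admissible design has at most $|S|-1$ support points in (C) and (F), and at most $\lfloor(|S|-1)/2\rfloor$ in (T).
\item[(c)] In (T) and (F), an admissible design is the only design with its information matrix. In particular, the D-optimal and the A-optimal design are unique.
\end{enumerate}
\end{theorem}

The bounds do not involve the thresholds. If the abilities are restricted to a closed interval, the bounds in (b) increase by at most one. Since $|S|\le(J+1)(J+2)/2$, and $|S|=2J+1$ for equally spaced scores, we obtain the following.

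\begin{corollary}\label{cor}
For every item, $\nu_{\rm F}\le J(J+3)/2$ and $\nu_{\rm T}\le J(J+3)/4$. If $\alpha_1=\dots=\alpha_J$, then $\nu_{\rm T}\le J$, $\nu_{\rm C}\le 2J$, and $\nu_{\rm F}\le2J$.
\end{corollary}

Thus items with equal discriminations show the de la Garza phenomenon in (T) and (F), for any number of categories. Estimating a separate discrimination for each step of such an item does not raise the bound above that for a common discrimination. None of the three linear bounds can be improved, not even for D-optimality.

\begin{proposition}\label{sharp}
Let $\alpha_j=1$ and $\tau_j=jb$ for all $j$. For all sufficiently large $b$, every D-optimal design has exactly $J$ support points in (T) and exactly $2J$ in (C) and (F). As $b\to\infty$, the weights become equal. The support points approach $\tau_j$ in (T) and $\tau_j\pm x^*$ in (C) and (F), where $x^*>0$ solves
\[
x^*\tanh(x^*/2)=\frac{2}{r+1},\qquad r=J\text{ in (C)},\quad r=1\text{ in (F)}.
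\]
\end{proposition}

\section{Unequal Discriminations}

One might expect the quadratic bounds in Corollary~\ref{cor} to be an artifact of the proof. They are in fact asymptotically exact. For $J\ge4$ and $0<\varepsilon\le1/2$, consider the item
\begin{equation}\label{doubling}
\begin{aligned}
(\alpha_1,\dots,\alpha_J)&=(\varepsilon,\,1-\varepsilon,\,1,\,2,\,4,\,\dots,\,2^{J-4},\,\varepsilon),\\
\tau_1=\dots=\tau_{J-2}&=0,\qquad \tau_{J-1}=\tau_J=2^{4-J}\log2 .
\end{aligned}
\end{equation}
Its thresholds are ordered, and its scores are $0,\varepsilon,1,2,4,\dots,2^{J-3},2^{J-3}+\varepsilon$.

\begin{theorem}\label{worst}
Let $J\ge4$ and $n=(J-1)(J-2)/2$. Let $\xi$ be any design with exactly $n$ support points in problem (F), or with exactly $\lceil n/2\rceil$ in problem (T). For all sufficiently small $\varepsilon$, depending on $\xi$, no design with fewer support points dominates $\xi$ for the item (\ref{doubling}). Consequently, the maxima over all items with $J+1$ categories, or over those with ordered thresholds, satisfy
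\[
\frac{(J-1)(J-2)}2\le\max\nu_{\rm F}\le\frac{J(J+3)}2,\qquad
\frac{(J-1)(J-2)}4\le\max\nu_{\rm T}\le\frac{J(J+3)}4 .
\]
\end{theorem}

For every $J\ge7$, the lower bounds exceed the number of parameters. Two features of the item (\ref{doubling}) are responsible. Sums of two different powers of two are all distinct, so the information matrix records about $J^2/2$ exponents. On the other hand, twice a power of two is the next power of two. In the limit $\varepsilon\to0$, this relation makes a positive definite linear function of the threshold information constant in $\theta$. A design can then dominate another only by reproducing its threshold information exactly, which takes many points.

The discriminations in (\ref{doubling}) are very different from each other. One may therefore hope that a linear bound survives at least for items close to the usual GPCM. This is not the case either.

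\begin{theorem}\label{unstable}
There are absolute constants $c>0$ and $J_0$ such that, for every $J\ge J_0$, there is an item with
\[
\max_j|\alpha_j-1|\le e^{-cJ}\qquad\text{and}\qquad \nu_{\rm T}\ge cJ^2,\quad\nu_{\rm F}\ge cJ^2 .
\]
\end{theorem}

If the discriminations of this item are replaced by exactly one, Corollary~\ref{cor} gives $\nu_{\rm T}\le J$ and $\nu_{\rm F}\le2J$. Hence no fixed tolerance on the discriminations preserves a linear bound that is uniform in the thresholds. Unlike (\ref{doubling}), the item in Theorem~\ref{unstable} has disordered thresholds and some very rare categories.

Both theorems are stated for the Loewner order. They carry over to two standard families of criteria. The first consists of the linear criteria $\tr(LM^{-1})$, which are A-criteria after a linear reparametrization. The second is Bayesian D-optimality in the form $\det(R+M)$, where $R$ is the prior precision matrix of the item parameters divided by the sample size (cf.\ Chaloner \& Verdinelli, 1995).

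\begin{proposition}\label{criteria}
Fix an item and one of the three problems, and let $\nu$ be the corresponding number. There are positive definite matrices $L$ and $R$ such that every design minimizing $\tr(LM(\xi)^{-1})$, and every design maximizing $\det(R+M(\xi))$, has at least $\nu$ support points. Optimal designs exist for both criteria.
\end{proposition}

\section{Examples}

\emph{Example 1} (Three-category PCM): Theorem~\ref{upper} yields the D-optimal design in closed form for every PCM item with $J=2$. After a shift of the ability scale, $\tau_1=-b$ and $\tau_2=b$ for some $b\in\R$. The D-optimal design in (T) is unique, hence symmetric, and has at most two points. It therefore puts equal mass on $\pm\theta$ for some $\theta\ge0$. With $a=e^b$ and $y=2\cosh\theta$, Proposition~\ref{info} gives
\[
\det M=\frac{ay(ay+4)}{4(a+y)^4}.
\]
The derivative in $y$ has the sign of $2a+(a^2-6)y-ay^2$. Hence the one-point design at the midpoint of the thresholds is D-optimal if and only if $a\le3$, that is, $\tau_2-\tau_1\le2\log3\approx2.197$. Otherwise, the two optimal levels are given by
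\[
2\cosh\theta=\frac{a^2-6+\sqrt{(a^2-6)^2+8a^2}}{2a}.
\]

\emph{Example 2} (Widely spaced thresholds): In problem (F), Proposition~\ref{sharp} gives $x^*\approx1.543$, the familiar value for the 2PL model. In the limit, each threshold is calibrated like a separate dichotomous item. In problem (C), the steps share the task of estimating the discrimination, and the levels move closer to the thresholds: $x^*\approx1.223$ for $J=2$ and $x^*\approx1.044$ for $J=3$.

\medskip
\emph{Example 3} (Integer scoring): Suppose that all discriminations are integer multiples of a unit $\alpha$ and that $A_J=H\alpha$. Then $|S|\le2H+1$, so $\nu_{\rm F}\le2H$ and $\nu_{\rm T}\le H$. The bounds remain linear in $J$ as long as the integer multiples are bounded.

\medskip
\emph{Example 4} (Eight categories): For $J=7$, the item (\ref{doubling}) has discriminations $(\varepsilon,1-\varepsilon,1,2,4,8,\varepsilon)$. For small $\varepsilon$, some designs need at least 15 levels for the 14 parameters in (F), and at least 8 levels for the 7 parameters in (T).

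\section{Discussion}

We have determined how many ability levels may be needed to calibrate a GPCM item. For the PCM and for the GPCM with a common discrimination, the exact worst-case numbers are $J$ and $2J$. For any monotone criterion, a numerical search can be restricted to designs of this size. With step-specific discriminations, the worst-case numbers are $J^2/4+O(J)$ and $J^2/2+O(J)$, depending on whether the discriminations are known. The results for (F) apply equally to the nominal response model and to multinomial logit regression on one covariate with distinct slopes.

The lower bounds rule out a general de la Garza theorem for these models. They do not say that small designs are inefficient. For $0<\delta<1$, the sparsification theorem of de Carli Silva, Harvey, and Sato (2016) implies that every design $\xi$ can be replaced by a design $\xi'$ with $O(J/\delta^2)$ points and $M(\xi')\succeq(1-\delta)M(\xi)$. The additional points are thus needed only for exact optimality. Furthermore, all results are local in the item parameters and treat the abilities as known.

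Several questions remain. The matrices $L$ and $R$ in Proposition~\ref{criteria} are adapted to the item, and we do not know whether the ordinary D-optimal design always has $O(J)$ support points. We also do not know whether Theorem~\ref{unstable} holds with ordered thresholds, or whether the de la Garza phenomenon in (F) can fail for $2\le J\le6$.

\section{Appendix}

We use two classical facts (P\'olya \& Szeg\H{o}, 1976, Part V, Problems 75 and 77). Zeros are counted with multiplicity, and $s_0<s_1<\cdots$ are finitely many real numbers.
\begin{itemize}
\item[(Z1)] A non-zero function $\sum_kP_k(\theta)e^{s_k\theta}$, with polynomials $P_k$ of degree less than $m_k$, has at most $\sum_km_k-1$ real zeros. Hence a signed measure with at most $\sum_km_k$ atoms that annihilates all such functions is zero.
\item[(Z2)] A non-zero function $\sum_ka_ke^{s_k\theta}$ has no more real zeros than the sequence $(a_k)$ has sign changes.
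\end{itemize}

\begin{proof}[Proof (Proposition \ref{info})]
The derivative of $\log\pi_Y$ in direction $w$ is $u_Y+\theta v_Y$ minus its mean, which gives (\ref{quad}). Furthermore,
\begin{equation}\label{decay}
\pi_i\pi_j\le\min\Big(\frac{\pi_i}{\pi_j},\frac{\pi_j}{\pi_i}\Big)\le\max\Big(\frac{c_i}{c_j},\frac{c_j}{c_i}\Big)e^{-|A_i-A_j||\theta|},
\end{equation}
so that $I(\theta)\to0$.
\end{proof}

It follows that $\mathcal M:=\{tM(\xi):0\le t\le1,\ \xi\text{ a design}\}$, the convex hull of $\{I(\theta):\theta\in\R\}\cup\{0\}$, is compact. Every $M(\xi)$ is non-zero. It is positive definite if $\xi$ has at least two support points, since $u+\theta v$ can be constant for two values of $\theta$ only if $u$ and $v$ are constant.

Writing a matrix $N\succeq0$ as a sum of matrices $ww^\top$ and summing (\ref{quad}), we see that
\begin{equation}\label{sens}
\tr(NI(\theta))=\sum_{i<j}\pi_i\pi_j\,\big\|\mathbf u_i-\mathbf u_j+\theta(\mathbf v_i-\mathbf v_j)\big\|^2
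\end{equation}
for some vectors $\mathbf u_j,\mathbf v_j$ in a Euclidean space, with $\mathbf v_j=0$ in (T). Conversely, any vectors $\mathbf u_j$ together with $\mathbf v_j=0$ arise from some $N\succeq0$, in each of the three problems.

The next lemma uses the sign of the terms that are quadratic in $\theta$. It is related to the idea of Yang and Stufken (2012) to increase a principal submatrix of $M$ instead of matching its entries.

\begin{lemma}\label{zeros}
Let $g(\theta)=\sum_{k=0}^nP_k(\theta)e^{s_k\theta}$ with $n\ge1$. Suppose that $P_0$ and $P_n$ are positive constants and that every other $P_k$ has degree at most two and a non-positive coefficient $a_k$ of $\theta^2$. Then $g$ has at most $2n$ real zeros.
\end{lemma}

\begin{proof}
Apply the operator $\prod_{k=1}^{n-1}(\mathrm d/\mathrm d\theta-s_k)^2$ to $g$. The two outer terms are multiplied by positive constants. For $0<k<n$, the $k$th term becomes
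\[
2a_k\prod_{0<l<n,\ l\ne k}(s_k-s_l)^2\,e^{s_k\theta},
\]
which has a non-positive coefficient. By (Z2), the resulting function has at most two zeros. By Rolle's theorem, each of the $2(n-1)$ first-order factors lowers the number of zeros by at most one.
\end{proof}

\begin{proof}[Proof (Theorem \ref{upper})]
(a) Maximize the trace over the compact set $\{M\in\mathcal M:M\succeq M(\xi)\}$. A maximizer $tM(\xi')$ must have $t=1$, and $\xi'$ is admissible.

(b) We begin with the usual separation argument (cf.\ Karlin \& Studden, 1966). If $\xi$ is admissible, then $\mathcal M$ is disjoint from the open convex set $\{M(\xi)+P:P\succ0\}$. Hence there is a matrix $N\succeq0$, $N\ne0$, such that
\[
\tr(NI(\theta))\le\kappa:=\tr(NM(\xi))\qquad\text{for all }\theta .
\]
Equality holds on the support of $\xi$, and $\kappa>0$ because $\mathcal M$ contains positive definite matrices. So every support point is a zero of multiplicity at least two of
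\[
g(\theta):=Z^2\big(\kappa-\tr(NI(\theta))\big)
=\kappa Z^2-\sum_{i<j}c_ic_je^{(A_i+A_j)\theta}\big\|\mathbf u_i-\mathbf u_j+\theta(\mathbf v_i-\mathbf v_j)\big\|^2 .
\]
Collecting terms gives $g=\sum_{s\in S}P_s(\theta)e^{s\theta}$. Each $P_s$ has degree at most two, and its coefficient of $\theta^2$ is non-positive. The extreme exponents $0$ and $2A_J$ occur only in $\kappa Z^2$, so their coefficients are positive constants. By Lemma~\ref{zeros}, $g$ has at most $2(|S|-1)$ zeros. In (T), all $P_s$ are constant, and $g$ has at most $|S|-1$ zeros by (Z1). This proves (b). On a closed interval the same argument applies, except that up to two support points are end points and may be simple zeros.

(c) Let $M(\xi')=M(\xi)$ with $\xi$ admissible. Both designs are supported on the zeros of $g$, so the bound in (b) applies to the number of atoms of $\omega:=(\xi'-\xi)/Z^2$. Let $S^\circ:=\{A_i+A_j:i<j\}$. The covariance of the indicators of two different categories is $-\pi_i\pi_j$. Therefore $\omega$ annihilates $e^{s\theta}$ for all $s\in S^\circ$, and in (F) also $\theta e^{s\theta}$. Since $|S^\circ|\ge J$, we have $|S|-1\le|S^\circ|+J\le2|S^\circ|$. Now (Z1) gives $\omega=0$. Finally, the D- and A-optimal information matrices are unique by strict concavity of $\log\det M$ and $-\tr M^{-1}$.
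\end{proof}

\begin{proof}[Proof (Proposition \ref{sharp})]
D-optimality does not depend on the parametrization, so we use the thresholds and discriminations as coordinates. Put $x_j:=\theta-\tau_j$. The information form is the variance of $\sum_j1\{Y\ge j\}(a_j+a_j'x_j)$, where $a_j'=0$ in (T) and $a_1'=\dots=a_J'$ in (C).

We have $\pi_j/\pi_{j-1}=e^{x_j}$ and $x_j-x_{j+1}=b$. For $j\le k$, the covariance of $1\{Y\ge j\}$ and $1\{Y\ge k\}$ is therefore
\[
P(Y<j)\,P(Y\ge k)\le J^2\exp\big(-\max(x_j,0)-\max(-x_k,0)\big).
\]
This bound equals $J^2e^{-|x_j|}$ for $j=k$, and it is at most $J^2\exp(-\max(|x_j|,|x_k|,b))$ for $j<k$. If $b\to\infty$ and $x_j\to x$, the variance of $1\{Y\ge j\}$ tends to $\ell(x):=e^x/(1+e^x)^2$.

Take D-optimal designs along any sequence $b\to\infty$. They have at most $2J$ support points. Along a subsequence, all weights converge, and each support point either has a convergent $x_j$ for one $j$ or moves away from all thresholds. The information matrices then converge to the matrix $M_\infty$ of the form
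\[
\sum_{j=1}^J\int\ell(x)(a_j+a_j'x)^2\dd\mu_j(x),
\]
where the limit measures $\mu_j$ have total mass at most one. Let $M^*$ be the matrix of this form for the measures described in the proposition. By optimality, $\det M_\infty\ge\det M^*>0$.

A direct calculation gives $\tr(M^{*-1}M_\infty)=p\sum_j\int\phi\dd\mu_j$. Here $\phi=4\ell$ in (T), and otherwise
\[
\phi(x)=\frac{\ell(x)}{\ell(x^*)}\cdot\frac{r+(x/x^*)^2}{r+1}.
\]
In the latter case, for $x>0$, the derivative $\phi'(x)$ has the sign of $2x\coth(x/2)-x^2-rx^{*2}$. This expression vanishes at $x^*$. It is strictly decreasing, because $\sinh x-x<2x\sinh^2(x/2)$. Thus $\phi\le1$, with equality only at $0$ in (T) and only at $\pm x^*$ otherwise.

The inequality of arithmetic and geometric means, applied to the eigenvalues of $M^{*-1}M_\infty$, now forces $M_\infty=M^*$. It also forces each $\mu_j$ to be supported where $\phi=1$. The equation $M_\infty=M^*$ then determines the weights. So the designs eventually have at least $J$ or $2J$ points, respectively, and Corollary~\ref{cor} together with Theorem~\ref{upper}(b) shows that they have no more.
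\end{proof}

\begin{proof}[Proof (Theorem \ref{worst})]
Let $m=J-2$. Group the categories as $G_0=\{0,1\}$, $G_k=\{k+1\}$ for $1\le k<m$, and $G_m=\{J-1,J\}$.

\emph{Step 1: A constant function of the information.} Formula (\ref{model}) also makes sense for $\varepsilon=0$. The weights are then $1,\dots,1,\frac12,\frac12$, and the categories in $G_k$ have the common score $a_k$, where $a_0=0$ and $a_k=2^{k-1}$ for $k\ge1$. The group probabilities are $p_0=2/Z$ and $p_k=e^{a_k\theta}/Z$. They satisfy
\begin{equation}\label{square}
p_k^2=\tfrac12\,p_0\,p_{k+1}\qquad(1\le k<m).
\end{equation}
Choose vectors $\mathbf a,\mathbf b$ with $\|\mathbf a\|^2=1$, $\|\mathbf b\|^2=1/2$, and $\langle\mathbf a,\mathbf b\rangle=1/4$. Choose orthonormal vectors $\mathbf e_0,\mathbf e_2,\dots,\mathbf e_m$ that are orthogonal to both, and put
\[
\mathbf u_0=\mathbf e_0,\quad\mathbf u_1=-\mathbf e_0,\quad\mathbf u_2=\mathbf a,\quad
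\mathbf u_{k+1}=\mathbf b+\mathbf e_k\ \ (2\le k\le m),\quad\mathbf u_J=\mathbf b-\mathbf e_m .
\]
The affine hull of these $J+1$ points has dimension $m+2=J$, so they are affinely independent. The squared distance is $4$ within $G_0$ and within $G_m$. It is $5/2$ between $G_0$ and $G_k$ for $k\ge2$, and it is $2$ for all other pairs. Using $\pi_0=\pi_1$, $\pi_{J-1}=\pi_J$, and (\ref{square}), we find for all $\theta$ that
\begin{equation}\label{constant}
\begin{aligned}
\sum_{i<j}\pi_i\pi_j\|\mathbf u_i-\mathbf u_j\|^2
&=2\sum_{i<j}\pi_i\pi_j+2\pi_0\pi_1+2\pi_{J-1}\pi_J+\tfrac12p_0\sum_{k=2}^mp_k\\
&=2\sum_{i<j}\pi_i\pi_j+\sum_i\pi_i^2=1 .
\end{aligned}
\end{equation}

\emph{Step 2: Passage to the limit.} Suppose that, along a sequence $\varepsilon\to0$, the design $\xi$ is dominated by designs $\xi_\varepsilon$ with fewer support points. Along a subsequence, the weights of $\xi_\varepsilon$ converge, and its points converge in $[-\infty,\infty]$. Let $\xi'$ be the part of the limit measure that lies on $\R$.

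Consider directions $w=(u,v)$ in which $v$ is constant on each group, with $v=0$ in (T). For $i,j$ in different groups, (\ref{decay}) gives $\pi_i\pi_j\le4e^{-|\theta|/2}$ uniformly in $\varepsilon$. Points that escape to infinity therefore contribute to (\ref{quad}) in the limit only through the pairs $\{0,1\}$ and $\{J-1,J\}$. For these pairs, $\pi_0\pi_1+\pi_{J-1}\pi_J\le1/4$. Along a further subsequence, the non-negative quadratic forms $w^\top(M(\xi_\varepsilon)-M(\xi))w$ thus converge to
\[
\Delta(u,v)=\int\sum_{i<j}\pi_i\pi_j\big(u_i-u_j+\theta(v_i-v_j)\big)^2\dd(\xi'-\xi)+\beta(u_0-u_1)^2+\beta'(u_{J-1}-u_J)^2 .
\]
Here the probabilities are those for $\varepsilon=0$, and $\beta,\beta'\ge0$ satisfy $4(\beta+\beta')\le1-\xi'(\R)$.

\emph{Step 3: Matching moments.} Each coordinate of the points $\mathbf u_0,\dots,\mathbf u_J$ defines a vector $u\in\R^{J+1}$. By (\ref{constant}), the sum of $\Delta(u,0)$ over these vectors is $\xi'(\R)-1+4(\beta+\beta')\le0$. As $\Delta\ge0$, each summand vanishes. By affine independence, these vectors and the constants span $\R^{J+1}$. Hence all directions $(u,0)$ lie in the kernel of the positive semidefinite form $\Delta$.

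Let $k\ne l$. Pairing $(1_{G_k},0)$ with $(1_{G_l},0)$, and in (F) also with $(0,1_{G_l})$, gives
\[
\int p_kp_l\dd(\xi'-\xi)=0,\qquad\text{and in (F) also}\qquad\int\theta\,p_kp_l\dd(\xi'-\xi)=0 .
\]
The $m(m+1)/2=n$ numbers $s=a_k+a_l$, $0\le k<l\le m$, have different binary expansions. So $(\xi'-\xi)/Z^2$ annihilates $n$ distinct exponentials $e^{s\theta}$, and in (F) also the functions $\theta e^{s\theta}$. This measure is non-zero, because $\xi'$ has fewer atoms than $\xi$. It has at most $2n-1$ atoms in (F) and at most $2\lceil n/2\rceil-1\le n$ atoms in (T). This contradicts (Z1).

The upper bounds are those of Corollary~\ref{cor}.
\end{proof}

\begin{proof}[Proof (Theorem \ref{unstable})]
Domination in (F) implies domination in (T), so it suffices to treat (T). If $H$ is a positive semidefinite matrix with unit diagonal, then $H$ is the Gram matrix of unit vectors $\mathbf u_j$, and (\ref{sens}) equals $1-\pi^\top H\pi$. Therefore
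\begin{equation}\label{test}
\xi'\text{ dominates }\xi\quad\Longrightarrow\quad\int\pi^\top H\pi\dd\xi'\le\int\pi^\top H\pi\dd\xi .
\end{equation}
We construct a positive definite matrix $G$ for which $\pi^\top G\pi$ is almost constant on a long interval, and then apply (\ref{test}) to a perturbation of $G$.

\emph{Step 1: Constants.} For $0<q<1$, let $\sigma_0$ and $\sigma_1$ be the sums of $q^{r^2}$ over all even and all odd integers $r$, respectively. Both tend to infinity as $q\to1$, and $|\sigma_0-\sigma_1|\le1$ by the alternating series bound. Put
\[
y_-:=\frac{\sigma_0-11}{3\sigma_1},\qquad y_+:=\frac{\sigma_1-5/2}{3(\sigma_0-1)},\qquad y:=\frac16+\frac{y_++y_-}2 .
\]
For $q$ close to one we have $0<y_-<y_+<1/3$, and $y\to1/2$ as $q\to1$. The matrix
\[
\Gamma:=\begin{pmatrix}1/12&1/6&1/6\\1/6&y&1/6\\1/6&1/6&2/3\end{pmatrix}
\]
is positive definite for $y=1/2$, since $12\Gamma$ then has leading principal minors $1,2,4$. Fix $q$, once and for all, so that $0<y_-<y_+<1/3$ and $\Gamma\succ0$.

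\emph{Step 2: The item.} Let $n$ be the largest odd integer with $4n\le J$. Put $K:=\lfloor\rho n\rfloor$, where the constant $0<\rho<1/2$ is chosen in Step 6, and let $J$ be large. Set $\delta:=e^{-K}$ and $\eta:=q^{n^2/4}$. Label the categories by the integers $-2n,\dots,J-2n$, and note that $J-2n\le2n+7$. There are three types of categories.
\begin{itemize}
\item Category $2i$ with $|i|\le n$ and $i$ even is \emph{heavy}. Its weight is $q^{i^2/2}$.
\item Category $2i$ with $|i|\le n$ and $i$ odd is \emph{light}. Its weight is $q^{i^2/2}/2$.
\item Every other category is \emph{rare}. Its weight is $\eta$.
\end{itemize}
For $0\le k\le2K-2$, the rare category $2k+1$ has score $2k+1+k\delta$. Every other score equals the label. All discriminations thus lie within $2Ke^{-K}$ of one. Write $x(\theta):=Z(\theta)\pi(\theta)$ for the vector with entries $c_je^{A_j\theta}$.

\emph{Step 3: The matrix $G$.} Let $G$ have unit diagonal. Let its off-diagonal entries be $1/12$ for two heavy categories, $2/3$ for two rare categories, and $1/6$ for categories of different types. For two light categories $2i$ and $2i'$, let the entry be $1/6+y_+$ if $i\equiv i'\pmod4$ and $1/6+y_-$ otherwise.

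The matrix $G$ is the sum of three matrices. The first has as entries those of $\Gamma$, indexed by the types in the order heavy, light, rare. The second is $\frac12(y_+-y_-)\zeta\zeta^\top$, where $\zeta$ equals $(-1)^{(i-1)/2}$ at the light category $2i$ and zero at the other types. The third is diagonal with entries $11/12$, $5/6-y_+$, and $1/3$ for the three types. The first two are positive semidefinite, so all eigenvalues of $G$ are at least $1/3$.

Let $B$ be obtained by subtracting $1/6$ from every entry of $G$. Then $\pi^\top G\pi=1/6+x^\top Bx/Z^2$. We claim that, with $C:=2/(1-q)$,
\begin{equation}\label{flat}
x^\top Bx\ge0\quad\text{for all }\theta,\qquad x^\top Bx\le CJ^2\eta^2e^{(4n+14)\theta}\quad\text{for }\theta\ge0 .
\end{equation}
Pairs of different types do not contribute to $x^\top Bx$. The rare pairs contribute a positive amount, which is at most $J^2\eta^2e^{(4n+14)\theta}$ for $\theta\ge0$. The remaining pairs are $(2(h+r),2(h-r))$ with $|h|\le n$ and $|r|\le n-|h|$. Such a pair contributes $q^{h^2+r^2}b_{hr}e^{4h\theta}$, where
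\[
\begin{array}{c|ccc}
b_{hr}&r=0&r\ne0\text{ even}&r\text{ odd}\\\hline
h\text{ even}&5/6&-1/12&y_-/4\\
h\text{ odd}&5/24&y_+/4&-1/12
\end{array}
\]
The definitions of $y_-$ and $y_+$ say precisely that $\sum_{r\in\mathbb Z}q^{r^2}b_{hr}=0$ in both rows. The sum over $|r|\le n-|h|$ therefore equals
\[
-2\sum_{r\ge r_0}q^{r^2}b_{hr},\qquad r_0:=n-|h|+1 .
\]
Since $n$ is odd, $h+r_0$ is even and $b_{hr_0}=-1/12$. From there on, $b_{hr}$ alternates between $-1/12$ and a positive number less than $1/12$. Grouping consecutive terms in pairs shows that the displayed quantity is positive, and it is at most $q^{r_0^2}/(1-q)$. As $h^2+r_0^2\ge n^2/2$, the total coefficient of $e^{4h\theta}$ lies between $0$ and $\eta^2/(1-q)$. This proves (\ref{flat}).

\emph{Step 4: The design.} Let $\xi$ be supported on the points $\theta_l:=l/K$, $0\le l<K^2$, with weights proportional to $Z(\theta_l)^2$. Suppose that $\xi$ is dominated by a design $\xi'$ with fewer than $K^2$ points. By linear algebra, there is a function
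\[
f(\theta)=\sum_{0\le i,k<K}f_{ik}\,e^{(2i+k\delta)\theta},\qquad\max_{i,k}|f_{ik}|=1,
\]
that vanishes on the support of $\xi'$. We show that
\begin{equation}\label{vander}
\max_l|f(\theta_l)|\ge e^{-6K^2},
\end{equation}
using the standard estimate for inverse Vandermonde matrices (Gautschi, 1962).

For each exponent $\mu=2i+k\delta$, put $z_\mu:=e^{\mu/K}\in[1,e^2]$. Then $f(\theta_l)=\sum_\mu f_\mu z_\mu^l$. Combine these values with the coefficients of the Lagrange polynomial $\prod_{\mu'\ne\mu}(z-z_{\mu'})/(z_\mu-z_{\mu'})$. This yields
\[
|f_\mu|\le\max_l|f(\theta_l)|\prod_{\mu'\ne\mu}\frac{1+z_{\mu'}}{|z_\mu-z_{\mu'}|}.
\]
Each numerator is less than $9$, and $|z_\mu-z_{\mu'}|\ge|\mu-\mu'|/K$. The distance $|\mu-\mu'|$ is at least $\delta$ if $i'=i$, and at least $|i-i'|$ otherwise. The product of the denominators is therefore at least
\[
\Big(\frac\delta K\Big)^{K-1}\Big(\frac{i!\,(K-1-i)!}{K^{K-1}}\Big)^K\ge e^{-2K^2}(2e)^{-K^2}.
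\]
Here we used $i!\,(K-1-i)!\ge2^{1-K}(K-1)!$ and $(K-1)!\ge K^{K-1}e^{-K}$. Since $18e<e^4$, inequality (\ref{vander}) follows.

\emph{Step 5: The perturbation.} Expanding the square gives
\[
e^\theta f(\theta)^2=\sum_{0\le i,k\le2K-2}g_{ik}\,e^{(2i+1+k\delta)\theta},\qquad|g_{ik}|\le K^2 .
\]
The exponent $2i+1+k\delta$ is the sum of the scores of the rare category $2k+1$ and of the category $2(i-k)$. The latter is heavy or light, and its weight $c_{2(i-k)}$ is at least $q^{2K^2}/2$. Put $\lambda:=\eta q^{2K^2}/(6K^3)$. Let $E$ be the symmetric matrix with entries
\[
E_{2k+1,\,2(i-k)}=E_{2(i-k),\,2k+1}=-\frac{\lambda g_{ik}}{2\eta\,c_{2(i-k)}}\qquad(0\le i,k\le2K-2),
\]
and zeros elsewhere. Then $x^\top Ex=-\lambda e^\theta f^2$. The block of $E$ between the rare and the other categories has at most $(2K)^2$ non-zero entries, each of modulus at most $1/(6K)$. Hence the spectral norm of $E$ is at most $1/3$. It follows that $H:=G+E$ is positive semidefinite with unit diagonal, and
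\[
\pi^\top H\pi=\frac16+\frac{x^\top Bx-\lambda e^\theta f^2}{Z^2}.
\]

\emph{Step 6: The contradiction.} On the support of $\xi'$ we have $f=0$, and so $\pi^\top H\pi\ge1/6$ by (\ref{flat}). By (\ref{test}) and the choice of the weights of $\xi$,
\[
\lambda\sum_le^{\theta_l}f(\theta_l)^2\le\sum_lx(\theta_l)^\top Bx(\theta_l).
\]
Inserting (\ref{flat}), (\ref{vander}), and $0\le\theta_l\le K$, we obtain
\[
q^{2K^2-n^2/4}\le6CK^5J^2\exp\big((4n+14)K+12K^2\big).
\]
Take logarithms, divide by $n^2$, and let $J\to\infty$. The two sides tend to $(1/4-2\rho^2)\log(1/q)$ and $4\rho+12\rho^2$, respectively. Choose $\rho$ so small that the first limit exceeds the second. Then the inequality is false for all large $J$, so that $\nu_{\rm T}\ge K^2$. Since $K/J\to\rho/4$, the theorem holds with any sufficiently small $c>0$.
\end{proof}

\begin{proof}[Proof (Proposition \ref{criteria})]
The argument is a version of the density theorem of Arrow, Barankin, and Blackwell (1953). The case $\nu=1$ is trivial. Otherwise, choose a design $\xi$ that is not dominated by any design with fewer than $\nu$ points. The matrices $tM(\xi')$, where $0\le t\le1$ and $\xi'$ has fewer than $\nu$ points, form a compact set by Proposition~\ref{info}. None of them is $\succeq M(\xi)$. Hence there is a number $0<\lambda<1$ such that none of them is $\succeq\lambda M(\xi)$.

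Let $M^\circ$ maximize $\det(M-\lambda M(\xi))$ among all $M\in\mathcal M$ with $M\succeq\lambda M(\xi)$. The maximum is positive, because $\mathcal M$ is convex and contains a positive definite matrix. Also, $M^\circ$ is the information matrix of a design, since otherwise it could be scaled up. With $N:=(M^\circ-\lambda M(\xi))^{-1}\succ0$, the first-order condition reads
\[
\tr\big(N(M-M^\circ)\big)\le0\qquad\text{for all }M\in\mathcal M .
\]
Put $L:=M^\circ NM^\circ$ and $R:=tN^{-1}-M^\circ$, with $t$ so large that $R\succ0$. The strictly concave functions $-\tr(LM^{-1})$ and $\log\det(R+M)$ have the gradients $N$ and $N/t$ at $M^\circ$. So $M^\circ$ is the unique optimal information matrix for both criteria. As $M^\circ\succeq\lambda M(\xi)$, every design with this matrix has at least $\nu$ support points.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}\small

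Arrow, K. J., Barankin, E. W., \& Blackwell, D. (1953). Admissible points of convex sets. In \emph{Contributions to the theory of games} (Vol.~2, pp.~87--91). Princeton University Press.

Bock, R. D. (1972). Estimating item parameters and latent ability when responses are scored in two or more nominal categories. \emph{Psychometrika, 37}, 29--51.

Bu, X., Majumdar, D., \& Yang, J. (2020). D-optimal designs for multinomial logistic models. \emph{The Annals of Statistics, 48}, 983--1000.

B\"urkner, P.-C., Schwabe, R., \& Holling, H. (2018). \emph{Optimal designs for the generalized partial credit model}. arXiv:1803.06517.

Chaloner, K., \& Verdinelli, I. (1995). Bayesian experimental design: A review. \emph{Statistical Science, 10}, 273--304.

Dang, H., Yu, J., \& Sun, F. (in press). D-optimal designs for ordinal response experiments. \emph{Statistica Sinica}. doi:10.5705/ss.202025.0075

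de Carli Silva, M. K., Harvey, N. J. A., \& Sato, C. M. (2016). Sparse sums of positive semidefinite matrices. \emph{ACM Transactions on Algorithms, 12}, Article 9.

de la Garza, A. (1954). Spacing of information in polynomial regression. \emph{The Annals of Mathematical Statistics, 25}, 123--130.

Dette, H., \& Melas, V. B. (2011). A note on the de la Garza phenomenon for locally optimal designs. \emph{The Annals of Statistics, 39}, 1266--1281.

Dette, H., \& Schorning, K. (2013). Complete classes of designs for nonlinear regression models and principal representations of moment spaces. \emph{The Annals of Statistics, 41}, 1260--1267.

Gautschi, W. (1962). On inverses of Vandermonde and confluent Vandermonde matrices. \emph{Numerische Mathematik, 4}, 117--123.

Hao, S., \& Yang, M. (2020). Support point of locally optimal designs for multinomial logistic regression models. \emph{Journal of Statistical Planning and Inference, 209}, 144--159.

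Holman, R., \& Berger, M. P. F. (2001). Optimal calibration designs for tests of polytomously scored items described by item response theory models. \emph{Journal of Educational and Behavioral Statistics, 26}, 361--380.

Karlin, S., \& Studden, W. J. (1966). \emph{Tchebycheff systems: With applications in analysis and statistics}. Interscience.

Masters, G. N. (1982). A Rasch model for partial credit scoring. \emph{Psychometrika, 47}, 149--174.

Muraki, E. (1992). A generalized partial credit model: Application of an EM algorithm. \emph{Applied Psychological Measurement, 16}, 159--176.

Passos, V. L., \& Berger, M. P. F. (2004). Maximin calibration designs for the nominal response model: An empirical evaluation. \emph{Applied Psychological Measurement, 28}, 72--87.

P\'olya, G., \& Szeg\H{o}, G. (1976). \emph{Problems and theorems in analysis II}. Springer.

Pukelsheim, F. (1993). \emph{Optimal design of experiments}. Wiley.

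Yang, M. (2010). On the de la Garza phenomenon. \emph{The Annals of Statistics, 38}, 2499--2524.

Yang, M., \& Stufken, J. (2009). Support points of locally optimal designs for nonlinear models with two parameters. \emph{The Annals of Statistics, 37}, 518--541.

Yang, M., \& Stufken, J. (2012). Identifying locally optimal designs for nonlinear models: A simple extension with profound consequences. \emph{The Annals of Statistics, 40}, 1665--1681.

\endgroup
\end{document}
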